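# Stagewise Doubly Robust State-Action Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive balancing evaluates a policy by re-weighting logged trajectories one stage after another. Du, Biau, Petit and Porcher state two error bounds for it. One requires a correct model of the transitions at every stage, and the other a correct model of the weights at every stage. We show that their recursion can amplify errors exponentially even when both models are correct, and we give a tuning-free procedure whose guarantee needs neither. Suppose that the rewards and candidate weights are bounded, that the state-action density ratios are bounded in $L^2$, and that the weight models and the test classes generated by the two models are of VC type with dimension $d$. With $n$ trajectories and horizon $T$, the error is then at most of order $\sum_t(T-t+1)(\sqrt{d\log n/n}+a_tb_t)$, where $a_t$ and $b_t$ are the approximation errors of the two models at stage $t$. It thus suffices that one model be correct at each stage, in an unknown pattern. No estimator can improve the product term by more than a constant. We also treat a doubly robust estimator and, when one model is exactly correct at each stage, test classes controlled only by their Rademacher complexity.

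**Key words:** Off-policy evaluation, Balancing weights, Sequential double robustness, Oracle inequality, Misspecification.

## 1 Introduction

### 1.1 Misspecification in multi-stage balancing

Balancing corrects a change of policy by matching weighted samples on a class of test functions. Du et al. apply this idea recursively. Their Theorem 1 bounds the error of the direct estimator by
$$C\sum_{t=0}^T(T-t+1)\big(\sigma_t^{\rm IPM}+N^{-1/2}\big),\tag{1}$$
where $\sigma_t^{\rm IPM}$ is a sampling error in an integral probability metric and $N$ counts simulated actions. It assumes that every transition maps test functions to test functions. Their Theorem 2 concerns a doubly robust estimator and relies on a correct weight model at every stage. Both are stated without proof in the version available to us, and one badly modelled stage voids either hypothesis.

Much is known when one kind of hypothesis holds throughout. Wang et al. (2024) analyse fitted Q-evaluation under completeness. Uehara et al. (2021) treat minimax estimators under combinations of realizability and completeness. Van der Laan and Kallus (2026) fit occupancy ratios without completeness. Li and Jiang (2026) bound the error of recursive moment matching by its realized imbalance when all Q-functions are realizable. Related recursions appear in Viviano and Bradic (2021) and Chernozhukov et al. (2022).

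The doubly robust estimator of Kallus and Uehara (2020) has a remainder made of products of nuisance errors. Those errors are inputs to their theory, and a recursively fitted nuisance inherits the mistakes of other stages. Robustness stage by stage was achieved by Luedtke et al. (2017) and Rotnitzky et al. (2017). They use products of inverse propensities, whose size is in general exponential in the horizon. We know of no bound for marginal state-action weights that is polynomial in the horizon when the correct model changes from stage to stage in an unknown way.

Our contributions, for bounded rewards and square-integrable ratios, are the following.

- The recursion of Du et al. violates (1) on a two-state example (Proposition 1).
- Balancing whole paths of weights satisfies an oracle inequality with the horizon weights of (1), without assuming that any model is correct (Theorem 1). For bounded models of VC type, the bias is at most $8\sum_t(T-t+1)a_tb_t$ (Corollary 1). It vanishes under each of the $2^{T+1}$ patterns of correct models.
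- This bias is unavoidable up to a constant whenever $a_t,b_t\le1$ and $\sum_ta_tb_t\le1$ (Theorem 2).
- For VC-type models, with bounded ratios and a norm comparison on the weight model, a doubly robust correction makes the leading sampling term dimension-free (Theorem 3).
- If one model is exactly correct at each stage and the classes have distribution-free Rademacher complexity $\sigma$, the rate $\sigma^{k/(k+1)}$ is attainable for each fixed $k$, up to logarithms and a factor of order $T^{k+3/2}$ (Theorem 4).

The results are statistical. We do not claim efficient computation, nor that the sampling terms are optimal.

### 1.2 Notation and conventions

- For $u,v\in\mathbb R^n$, let $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, $\|u\|_n^2=\langle u,u\rangle$ and $\|u\|_{1,n}=n^{-1}\sum_i|u_i|$.
- For a functional $p$ on a class $\mathcal F$, let $\|p\|_{\mathcal F}=\sup_{f\in\mathcal F}|p(f)|$. For a difference of measures, this is the integral probability metric.
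- We write $[x]=\max(-1,\min(x,1))$. The letter $C$ denotes absolute constants.
- Minimizers are taken up to an additive $1/n$. Suprema and selections are assumed measurable.

## 2 Policy evaluation with two models

### 2.1 Setting

Consider a Markov decision process with state-action pairs $Z_t=(X_t,A_t)$, $0\le t\le T$, and observed rewards $r_t(X_{t+1})\in[-1,1]$. Let $\mu_t$ be the law of $Z_t$ under the unknown sampling policy. Let $\nu_t$ be its law under the known target policy $\mathring\pi$, started from the target population, and let $\nu_{T+1}$ be the corresponding law of $X_{T+1}$. The goal is to estimate
$$V=\sum_{t=0}^T\nu_{t+1}(r_t).$$

We observe $n$ i.i.d. trajectories and $n$ i.i.d. target initial states. The latter are either independent of the trajectories or, without covariate shift, equal to their initial states.

For $1\le t\le T$, form $Y_t^{(i)}$ by attaching to $X_t^{(i)}$ one action simulated from $\mathring\pi$. Form $Y_0^{(i)}$ likewise from the target initial states, and set $Y_{T+1}=X_{T+1}$. Define
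$$P_tf(z)=\mathbb E[f(Y_{t+1})\mid Z_t=z],\qquad\text{so that}\qquad\nu_{t+1}=\nu_tP_t.$$
Given the data through time $t$, the $Y_{t+1}^{(i)}$ are independent with laws $P_t(Z_t^{(i)},\cdot)$.

At stage $t$ we identify a function with its vector of values at the $Z_t^{(i)}$, and write $f(Y)$ for the vector $(f(Y_{t+1}^{(i)}))_i$. Weights $w\in\mathbb R^n$ define the measure $m_w(f)=\langle w,f\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu_t$. We assume throughout:

**(H1)** *The ratios $\eta_t=\mathrm d\nu_t/\mathrm d\mu_t$ exist, and $\|\eta_t\|_2\le B$ for some $B\ge1$.*

### 2.2 Models and test functions

At each stage the user chooses a nonempty weight model $H_t$ and a nonempty regression model $G_t$ of functions with values in $[-1,1]$. They generate the test class
$$\Gamma_t=\big\{[g+\lambda(h-h')]:\ g\in G_t,\ h,h'\in H_t,\ \lambda\ge0\big\}.$$
If $H_t$ is a singleton, then $\Gamma_t=G_t$. In general, letting $\lambda\to\infty$ gives
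$$\|m_h-m_{h'}\|_{\Gamma_t}=\|h-h'\|_{1,n},\qquad h,h'\in H_t.\tag{2}$$
Du et al. also place scaled differences of weights in the test class for their Theorem 2. The one-parameter perturbation is borrowed from targeted learning (van der Laan and Rubin, 2006; see also Kim et al., 2022). Its limits are the sign tests of Yatracos (1985).

The responses at stage $t$ are $\Phi_t=\Gamma_{t+1}\cup\{r_t\}$, with $\Gamma_{T+1}=\emptyset$.

**Definition 1** (Approximation errors). Set
$$a_t=\inf_{h\in H_t}\|\eta_t-h\|_2,\qquad b_t=\sup_{f\in\Phi_t}\inf_{g\in G_t}\|P_tf-g\|_2 .$$
The dynamics are *stagewise well-specified* if, for each $t$, either $\eta_t\in H_t$ or $P_t\Phi_t\subset G_t$. □

The hypothesis behind (1) is the second alternative at all stages, with $H_t=\{0\}$. For richer weight models, the second alternative concerns $\Gamma_{t+1}$ and not only $G_{t+1}$. This makes no difference when $P_t$ maps every function bounded by one into $G_t$, as for a low-rank transition with known features.

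### 2.3 Instability of the recursion

The recursion of Du et al. chooses $\hat w_t\in H_t$ to minimize $\sup_{f\in\Gamma_t}|m_w(f)-\langle\hat w_{t-1},f(Y_t)\rangle|$, with $\hat w_{-1}=1$. It returns the direct estimator
$$\hat V_{\rm DE}=\sum_{t=0}^T\langle\hat w_t,r_t(Y)\rangle.\tag{3}$$
A projection can move away from the truth, and repeated projections compound this effect.

**Proposition 1.** *There are two-state dynamics such that, for every $T$, two-element models $H_t$ can be chosen with the following properties. Both alternatives of Definition 1 hold at every stage, and $B=1$. With $n=\lceil(9/4)^T\rceil$, the recursion satisfies $\liminf_{T\to\infty}\mathbb P(|\hat V_{\rm DE}-V|\ge1/2)>1/5$.*

In this example (1), with $N=n$, is $O_{\mathbb P}(T^2/\sqrt n)$ and tends to zero. The weight models are not convex, which the assumptions of Du et al. allow.

## 3 Balancing

### 3.1 Static balancing

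Fix a stage $t$. For each $f\in\Phi_t$, let $\hat g_{t,f}\in G_t$ be any regression fit of $f(Y_{t+1})$ on $Z_t$. It may be computed on the same data.

A *candidate* is a pair $c=(h,w)\in H_t\times\mathbb R^n$. Its size is $|c|=\|w-h\|_n$, and its measure is $m_c=m_w$. Its *forecast* of the next stage is
$$p_c(f)=\langle w,\hat g_{t,f}\rangle+\langle h,f(Y)-\hat g_{t,f}\rangle,\qquad f\in\Phi_t.$$
Let $p_{-1}$ be the empirical measure of the $Y_0^{(i)}$. The analysis uses the errors
$$\hat a_t=\inf_{h\in H_t}\|\eta_t-h\|_n,\qquad\sigma_t^{\rm REG}=\sup_{f\in\Phi_t}\|\hat g_{t,f}-P_tf\|_n,$$
$$\sigma_t=\|m_{\eta_t}-\nu_t\|_{\Gamma_t}+\|m_{\eta_t}-\nu_t\|_{P_t\Phi_t}+\sup_{h\in H_t,\,f\in\Phi_t}|\langle h,f(Y)-P_tf\rangle|,$$
with $\|p_{-1}-\nu_0\|_{\Gamma_0}$ added to $\sigma_0$. The first term of $\sigma_t$ is the sampling error in (1). The others are also suprema of centred averages.

The test class was chosen so that forecasting is nonexpansive up to a product of errors.

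**Lemma 1.** *For all candidates $c,c'$ at stage $t$,*
$$\|p_c-p_{c'}\|_{\Phi_t}\le\|m_c-m_{c'}\|_{\Gamma_t}+(|c|+|c'|)\,\sigma_t^{\rm REG}+2\sigma_t.$$

The coefficient one on the first term prevents exponential growth. The remainder is unknown, but the expansion itself is observable. In the spirit of Goldenshluger and Lepski (2011), we charge each candidate for its expansion against candidates of smaller size:
$$\operatorname{pen}_t(c)=\sup_{c':\,|c'|\le|c|}\big\{\|p_c-p_{c'}\|_{\Phi_t}-\|m_c-m_{c'}\|_{\Gamma_t}\big\}\ \ge0.$$

### 3.2 Dynamical balancing

For a path of candidates $\mathbf c=(c_0,\dots,c_t)$, with $p_{c_{-1}}=p_{-1}$, define
$$J_t(\mathbf c)=\sum_{s=0}^t\big(\|m_{c_s}-p_{c_{s-1}}\|_{\Gamma_s}+\operatorname{pen}_s(c_s)\big).$$
Let $\hat p_t$ be the last forecast of a path minimizing $J_t$, and put
$$\hat V=\sum_{t=0}^T\hat p_t(r_t).$$
Earlier weights can thus be revised in the light of later stages, as in minimax weight learning (Uehara et al., 2020). The procedure uses none of $B$, $a_t$, $b_t$, $\sigma_t$.

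**Theorem 1.** *Assume (H1). For any models and regression fits, almost surely,*
$$\|\hat p_t-\nu_{t+1}\|_{\Phi_t}\le8\sum_{s=0}^t\big(\sigma_s+\hat a_s\sigma_s^{\rm REG}\big)+\frac1n,\qquad0\le t\le T.$$
*Consequently,*
$$|\hat V-V|\le8\sum_{t=0}^T(T-t+1)\big(\sigma_t+\hat a_t\,\sigma_t^{\rm REG}\big)+\frac{T+1}n.$$

Both factors of each product are one-stage quantities, and neither contains an error propagated from another stage. For explicit rates we use an entropy condition.

**(H2)** *The functions of $H_t$ take values in $[0,B]$. For some $d\ge1$, the classes $\Gamma_t$ and $H_t/B$ have $L^2(Q)$ covering numbers at most $(2/\epsilon)^d$, for all probability measures $Q$ and all $0<\epsilon\le1$.*

Clipping preserves VC-subgraph classes. Hence (H2) holds with $d\le Cp$ for bounded models inside $p$-dimensional vector spaces, and with $d\le C\max_t\log(e|G_t||H_t|)$ for finite bounded models. Write $\delta_n=\sqrt{d\log(en)/n}$.

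**Corollary 1.** *Assume (H1) and (H2), and let $\hat g_{t,f}$ be least squares fits. Then*
$$\mathbb E|\hat V-V|\le\sum_{t=0}^T(T-t+1)\big(CB\delta_n+8a_tb_t\big).$$
*For stagewise well-specified dynamics, this is at most $CB(T+1)^2\delta_n$.*

The product term cannot be improved. For a single stage, lower bounds of this product form are due to Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). The next result shows that the horizon weights are also sharp.

**Theorem 2.** *Let $n\ge1$ and $\alpha_t,\beta_t\in[0,1]$ with $\sum_t\alpha_t\beta_t\le1$. There are finite spaces, a target policy, and models satisfying (H2) with $B=32$ and $d\le C$, such that every estimator $\tilde V$ has*
$$\sup\ \mathbb E|\tilde V-V|\ge\frac1{80}\sum_{t=0}^T(T-t+1)\alpha_t\beta_t.$$
*The supremum is over dynamics, initial laws and sampling policies with $\eta_t\le32$, $a_t\le\alpha_t$ and $b_t\le\beta_t$ for all $t$.*

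### 3.3 Doubly robust estimator

Let $\hat h_t$ minimize $\|m_h-\hat p_{t-1}\|_{\Gamma_t}$ over $H_t$, with $\hat p_{-1}=p_{-1}$. Regress each reward backwards: for $t<u$, set $g_{u,u}=\hat g_{u,r_u}$ and $g_{t,u}=\hat g_{t,g_{t+1,u}}$. Put $\hat Q_t=\sum_{u\ge t}g_{t,u}$ and $\hat Q_{T+1}=0$. On an independent second sample of size $n$, evaluate the estimator of Kallus and Uehara (2020) with these nuisances:
$$\hat V_{\rm DRE}=p_{-1}(\hat Q_0)+\sum_{t=0}^T\big\langle\hat h_t,\,(r_t+\hat Q_{t+1})(Y)-\hat Q_t\big\rangle.$$

**Theorem 3.** *In the setting of Corollary 1, suppose that $\eta_t\le B$, and that $\|h-h'\|_2\le\kappa\|h-h'\|_1$ on each $H_t$ for some $\kappa\ge1$. Let $E_t=(t+1)B\delta_n+\sum_{s<t}a_sb_s$. Then*
$$\mathbb E|\hat V_{\rm DRE}-V|\le\frac{CB(T+1)^{3/2}}{\sqrt n}+C\kappa\sum_{t=0}^T(T-t+1)(a_t+E_t)(b_t+\delta_n).$$

When all models are correct, the dimension appears only at order $\log(n)/n$. The constant $\kappa$ is paid once, rather than once per stage.

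### 3.4 Rich test classes

For infinite-dimensional $G_t$, the regression error in Theorem 1 can be much larger than the sampling error. A second procedure nearly removes this loss for stagewise well-specified dynamics.

**(H3)** *The functions of $H_t$ take values in $[0,B]$. There is $\sigma\ge n^{-1/2}$ such that, for $\mathcal F=\Gamma_t$ and $\mathcal F=H_t/B$, all points $z_i$ and all $w\in\mathbb R^n$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\epsilon_iw_if(z_i)\Big|\le\sigma\|w\|_n,$$
*where the $\epsilon_i$ are independent uniform signs.*

For example, let $G_t$ be the unit ball of a reproducing kernel Hilbert space with kernel at most one, and let $H_t$ lie in a $p$-dimensional space. Clipping $\lambda(h-h')$ to $[-2,2]$ does not change $\Gamma_t$, so the contraction inequality gives $\sigma\le C\sqrt{p/n}$.

**Theorem 4.** *Assume (H1), (H3) and stagewise well-specified dynamics. Let $L=3\log(en(T+1))$. For each integer $k\ge1$, there are nonnegative weights, computed from the data, the models and $(B,\sigma,k)$, for which the direct estimator (3) satisfies*
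$$\mathbb E|\hat V_{\rm DE}-V|\le CBL^{3/2}\,16^k\,(T+1)^{k+3/2}\,\sigma^{k/(k+1)}.$$

## 4 Proofs

### 4.1 Proof of Proposition 1

Take states $\pm1$, one action and identity transitions. Both initial laws are uniform and are sampled independently. Let $r_T(x)=x$ and let the other rewards vanish, so $V=0$ and $\eta_t=1$. Let $G_t$ contain all functions bounded by one, and set $H_t=\{1,\,1+\theta_tx\}$ with $\theta_t=(2/3)^{T-t}$.

The distance between two measures is then the larger of the absolute differences of their masses and of their first moments. Let $\bar x$ and $\bar y$ be the source and target sample means. At stage 0 the two weights have imbalances
$$|\bar y-\bar x|\qquad\text{and}\qquad\max(\theta_0|\bar x|,\,|\bar y-\bar x-\theta_0|).$$
With probability tending to $\mathbb P(\mathcal N(0,2)>1)>1/5$, we have $\bar y-\bar x>\theta_0$ and $|\bar x|\le1/2$. The second weight is then selected.

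At stage $t$, the imbalances against $1+\theta_{t-1}x$ are $\theta_{t-1}$ and $\theta_{t-1}/2$, so the second weight is selected again. All margins are at least $\theta_0/2$, which exceeds $1/n$ for large $T$. Hence $\hat V_{\rm DE}=\bar x+1\ge1/2$. □

### 4.2 Proof of Lemma 1

Let $c=(h,w)$, $c'=(h',w')$ and $f\in\Phi_t$. Put $u=P_tf$, $g=\hat g_{t,f}$ and $\Delta=h-h'$. We claim that some vector $g'$ in the closure of $\Gamma_t$ satisfies
$$\langle\Delta,g'\rangle\ge\langle\Delta,u\rangle,\qquad\|g'-g\|_n\le\|u-g\|_n.\tag{4}$$
If $\langle\Delta,g\rangle\ge\langle\Delta,u\rangle$, take $g'=g$.

Otherwise, note that $g_\lambda=[g+\lambda\Delta]$ minimizes $\|v-g\|_n^2-2\lambda\langle\Delta,v\rangle$ over $v\in[-1,1]^n$. Comparison with $v=u$ gives $\|g_\lambda-g\|_n\le\|u-g\|_n$ as long as $\langle\Delta,g_\lambda\rangle\le\langle\Delta,u\rangle$. The map $\lambda\mapsto\langle\Delta,g_\lambda\rangle$ is continuous and increases to $\|\Delta\|_{1,n}\ge\langle\Delta,u\rangle$. Stopping at the first equality, or passing to the limit, proves (4).

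It follows that
$$\begin{aligned}p_c(f)-p_{c'}(f)&\le\langle w-w',g\rangle+\langle\Delta,u-g\rangle+2\sigma_t\\&\le\langle w-w',g\rangle+\langle\Delta,g'-g\rangle+2\sigma_t\\&=\langle w-w',g'\rangle+\langle\Delta-(w-w'),\,g'-g\rangle+2\sigma_t.\end{aligned}$$
The first term is at most $\|m_c-m_{c'}\|_{\Gamma_t}$. By Cauchy–Schwarz and (4), the second is at most $(|c|+|c'|)\sigma_t^{\rm REG}$. Exchanging $c$ and $c'$ completes the proof. □

### 4.3 Proof of Theorem 1

Of any two candidates, one has size at least that of the other. Therefore
$$\|p_c-p_{c'}\|_{\Phi_s}\le\|m_c-m_{c'}\|_{\Gamma_s}+\operatorname{pen}_s(c)+\operatorname{pen}_s(c').$$
Since $\Gamma_s\subset\Phi_{s-1}$ and all paths start from $p_{-1}$, the triangle inequality and induction give, for any two paths,
$$\|p_{c_t}-p_{c'_t}\|_{\Phi_t}\le J_t(\mathbf c)+J_t(\mathbf c').\tag{5}$$

Take any $h_s\in H_s$. Set $c_s^*=(h_s,\eta_s)$ and $x_s=\sigma_s+\|\eta_s-h_s\|_n\sigma_s^{\rm REG}$. The identity
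$$p_{c_s^*}(f)=\langle\eta_s,P_sf\rangle+\langle h_s,f(Y)-P_sf\rangle+\langle\eta_s-h_s,\hat g_{s,f}-P_sf\rangle$$
shows that $\|p_{c_s^*}-\nu_{s+1}\|_{\Phi_s}\le x_s$. The imbalance of this path at stage $s$ is therefore at most $\sigma_s+x_{s-1}$, with $x_{-1}=0$. Lemma 1 gives $\operatorname{pen}_s(c_s^*)\le2x_s$. Hence
$$J_t(\mathbf c^*)\le4\sum_{s\le t}x_s-x_t.$$
Applying (5) to this path and the minimizing path yields
$$\|\hat p_t-\nu_{t+1}\|_{\Phi_t}\le2J_t(\mathbf c^*)+\frac1n+x_t\le8\sum_{s\le t}x_s+\frac1n.$$
Taking the infimum over the $h_s$ gives the first claim. Evaluating at $r_t$ and summing gives the second. □

### 4.4 Proof of Corollary 1

By Jensen's inequality, an $L^2(QP_t)$ cover of $\Phi_t$ yields an $L^2(Q)$ cover of $P_t\Phi_t$. All classes below thus have uniform entropy at most $Cd\log(2/\epsilon)$ relative to their envelopes. The maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) bounds the $L^2(\mathbb P)$ norm of the corresponding empirical supremum by $C\sqrt{d/n}$ times the $L^2$ norm of the envelope. Hence $\mathbb E\sigma_t^2\le CB^2\delta_n^2$.

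We also use the uniform empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 6). For a class with this entropy and bounded by 4, it provides a random $\zeta_t\ge n^{-1/2}$ with $\mathbb E\zeta_t^2\le C\delta_n^2$ such that every member $\phi$ has empirical mean within $\zeta_t(\|\phi\|_n+\zeta_t)$ of its expectation. Apply it to the functions $(g-u)^2$ and $(g-g')(f(Y)-u)$, where $u=P_tf$, $f\in\Phi_t$ and $g,g'\in G_t$.

The first family gives
$$\|g-u\|_n\le\|g-u\|_2+3\zeta_t,\qquad\|g-u\|_2\le\|g-u\|_n+\zeta_t.$$
Let $x=\|\hat g_{t,f}-u\|_n$ and $y=\|g-u\|_n$. The least squares inequality and the second family give $x^2\le y^2+4\zeta_t(x+y)+3\zeta_t^2$, so $x\le y+6\zeta_t$. Consequently,
$$\sigma_t^{\rm REG}\le b_t+9\zeta_t,\qquad\sup_{f\in\Phi_t}\|\hat g_{t,f}-P_tf\|_2\le b_t+10\zeta_t.\tag{6}$$
Since $\mathbb E\hat a_t^2\le a_t^2\le4B^2$, we get $\mathbb E[\hat a_t\sigma_t^{\rm REG}]\le a_tb_t+CB\delta_n$. Theorem 1 concludes the proof. □

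### 4.5 Proof of Theorem 2

We hide a confounder in a large set of labels, a device going back to Robins and Ritov (1997); see also Jia et al. (2024).

**Construction.** States are $(y,u,\ell)\in\{0,1\}^2\times\{1,\dots,2K\}$. The reward is the $y$-coordinate of the next state. The actions are *go* and *reset*, and the target policy always goes. Let $G_t$ and $H_t$ consist of all functions of $(y,u,\text{action})$ with values in $[-1,1]$ and $[0,32]$ respectively. Then $\Gamma_t=G_t$, and (H2) holds with $d\le C$.

An instance is indexed by $\tau=\pm1$ and a map $\varsigma$ giving sign $+1$ to half of the labels and $-1$ to the others. Labels are always drawn uniformly and afresh. Put $q_t=\alpha_t/6$ and $q_{T+1}=0$.

- Initially under sampling, and after each reset, $(y,u)$ is uniform. The target population has $y=0$ and $u\sim\text{Bernoulli}(q_0)$.
- The sampling policy goes with probability $1/2$ if $u=0$, and with probability $(2+\varsigma(\ell))/4$ if $u=1$.
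- After go at time $t$, the next $u$ is an independent Bernoulli$(q_{t+1})$ variable. If $y=0$, $u=1$ and $\varsigma(\ell)=\tau$, then $y$ switches to 1 with probability $\beta_t/(2+\tau)$. In all other cases $y$ is unchanged.

**Approximation errors.** Resets have probability $1/2$, so every cell $(y,u,\text{sign},\text{go})$ has $\mu_t$-mass at least $1/64$. Its $\nu_t$-mass is at most $1/2$, and at most $q_t/2$ if $u=1$. Thus $\eta_t\le32$, and $\eta_t\le32q_t$ on $\{u=1\}$. Since $\eta_t\mathbf 1_{u=0}\in H_t$, we have $a_t^2\le32q_t^2\le\alpha_t^2$.

For $f\in\Phi_t$, the values of $P_tf$ at the two signs differ by at most $2\beta_t$. Their average belongs to $G_t$, so $b_t\le\beta_t$.

**Indistinguishability.** With labels erased, the data have the same law for both values of $\tau$. Indeed, from $(y,u)=(0,1)$, go has probability $1/2$, and go followed by a switch has probability $\beta_t/8$.

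Now draw $\varsigma$ uniformly. Given the erased data and the signs, the law of the labels is invariant under permutations of the label set. It is therefore uniform on distinct tuples when no label repeats. A repetition has probability at most $n^2(T+3)^2/K$. For large $K$, the two mixtures are within $1/2$ in total variation.

**Separation.** Under the target policy, the switching probability at time $t$ is $\alpha_t\beta_t/(12(2+\tau))$. With $x_t=\sum_{s\le t}\alpha_s\beta_s\le1$,
$$V_{\tau=-1}-V_{\tau=1}\ge\sum_t\Big(1-e^{-x_t/12}-\frac{x_t}{36}\Big)\ge\frac1{20}\sum_tx_t=\frac1{20}\sum_t(T-t+1)\alpha_t\beta_t.$$
Le Cam's two-point inequality bounds the risk below by a quarter of this gap. □

### 4.6 Proof of Theorem 3

Here $\hat a_s\le B$. Theorem 1 and (6) therefore give $\mathbb E\|\hat p_{t-1}-\nu_t\|_{\Gamma_t}^2\le CE_t^2$. By (2), for every $h\in H_t$,
$$\|\hat h_t-h\|_{1,n}\le2\big(\|h-\eta_t\|_n+\sigma_t+\|\hat p_{t-1}-\nu_t\|_{\Gamma_t}\big)+1/n.$$
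By the maximal inequality, replacing $\|\cdot\|_{1,n}$ by $\|\cdot\|_1$ uniformly on $H_t-H_t$ costs at most $CB\delta_n$ in $L^2(\mathbb P)$. The norm comparison then yields
$$\mathbb E\|\hat h_t-\eta_t\|_2^2\le C\kappa^2(a_t+E_t)^2.\tag{7}$$

Let $F_t=r_t+\hat Q_{t+1}$ and $e_t=P_tF_t-\hat Q_t$. Then $|F_t|\le T-t+1$, and (6) gives $\|e_t\|_2\le(T-t+1)(b_t+10\zeta_t)$. Telescoping gives $V=\nu_0(\hat Q_0)+\sum_t\nu_t(e_t)$. On the second sample, therefore,
$$\begin{aligned}\hat V_{\rm DRE}-V={}&(p_{-1}-\nu_0)(\hat Q_0)+\sum_t\langle\hat h_t,F_t(Y)-P_tF_t\rangle\\&+\sum_t\big(\langle\hat h_t,e_t\rangle-\mu_t(\hat h_te_t)\big)+\sum_t\mu_t\big((\hat h_t-\eta_t)e_t\big).\end{aligned}$$
Condition on the first sample. The first term has variance at most $(T+1)^2/n$. The second is a sum of martingale differences, with variance at most $B^2(T+1)^3/n$. In the third, summand $t$ has mean absolute value at most $B\|e_t\|_2/\sqrt n\le E_t\|e_t\|_2$. Cauchy–Schwarz and (7) bound the expectation of the fourth. □

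### 4.7 Proof of Theorem 4

Replace each $\Gamma_t$ by its absolutely convex hull. This preserves (2) and (H3). At stages satisfying the second alternative, it also preserves $P_t\Gamma_{t+1}\subset\Gamma_t$. Let
$$\mathbb W=\{w\in\mathbb R_+^n:\|w\|_n\le2B\},\qquad\|f\|_Y=\max_i|f(Y_{t+1}^{(i)})|,\qquad\bar\sigma=C_1L\sigma,$$
where $C_1$ is a large absolute constant.

**Lemma 2.** *For $\delta\in[\sigma/2,1]$ and any $2n$ points, $\Gamma_t$ splits into at most $\exp(n\bar\sigma^2/\delta^2)$ cells of diameter at most $\delta$ in the maximum norm on those points.*

*Proof.* Suppose that $D$ of the points are shattered with margin $\gamma$. Apply (H3) with unit weights on $\lceil D/2\rceil$ of them and zero weights elsewhere. This gives $D\le2n\sigma^2/\gamma^2$.

By Alon et al. (1997), a class bounded by one, with fat-shattering dimension $D$ at scale $\delta/8$, has a $\delta/2$-cover on $2n$ points of log-cardinality at most $C(1+D)\log^2(Cn/\delta)$. The claim follows because $n\sigma^2\ge1$. □

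**Lemma 3.** *Condition on the data through time $t<T$. Fix $s\in[\sigma,1]$ and $\mathcal W\subset\mathbb W$ with $|\mathcal W|\le e^M$. With probability at least $1-2e^{-L}$, all $w\in\mathcal W$ and all $f\in\Gamma_{t+1}$ with $\|f\|_Y\le s$ satisfy*
$$|\langle w,f(Y)-P_tf\rangle|\le CB\big(\sqrt L\,\bar\sigma+s\sqrt{M/n}\big).$$

*Proof.* Let $f^s$ be $f$ clipped to $[-2s,2s]$. By symmetrization, contraction, the bounded differences inequality and a union bound, with probability at least $1-e^{-L}$,
$$|\langle w,f^s(Y)-P_tf^s\rangle|\le CB\big(\sigma+s\sqrt{(M+L)/n}\big)$$
for all $w\in\mathcal W$ and $f\in\Gamma_{t+1}$. If $\|f\|_Y\le s$, then $f^s(Y)=f(Y)$. It remains to bound $\langle w,P_t(f-f^s)\rangle$.

Let $\bar P=n^{-1}\sum_iP_t(Z_t^{(i)},\cdot)$. For $v\in\{s,2s,4s,\dots\}$ with $v\le1$, put $q=20\bar\sigma^2/v^2$. Consider the event that some $f$ has $\|f\|_Y\le v$ and $\bar P(|f|>2v)>q$. On this event, since $nq\ge8$, an independent copy $Y'$ has $|f(Y_i')|>2v$ for at least $nq/2$ indices, with probability at least $1/2$.

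Condition on the unordered pairs $\{Y_i,Y_i'\}$. Apply Lemma 2 with $\delta=v/2$, and fix a representative in each cell. The representative of $f$ is at most $3v/2$ in absolute value at every $Y_i$, and exceeds $3v/2$ at $nq/2$ or more of the $Y_i'$. Under random swaps, a fixed function does this with probability at most $2^{-nq/2}$. The event therefore has probability at most
$$2\exp(4n\bar\sigma^2/v^2)\,2^{-nq/2}\le2e^{-2L}.$$

There are at most $L$ values of $v$. Outside probability $e^{-L}$, every $f$ with $\|f\|_Y\le s$ thus satisfies
$$\bar P(f-f^s)^2\le\sum_v16v^2\,\bar P(|f|>2v)\le320L\bar\sigma^2.$$
The Cauchy–Schwarz and Jensen inequalities finish the proof. □

**The procedure.** Let $\rho=\sigma^{1/(k+1)}$. If $\rho>1/(16(T+1))$, zero weights satisfy the theorem, so assume the contrary. Then $k\le L$. With $C_2$ a large absolute constant, set
$$\varepsilon=C_2BL^{3/2}\sqrt{T+1}\,\rho^k,\qquad D_{t,j}=8\varepsilon\,(8(t+1))^{k-j}.$$
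Let $N_0=1$ and $N_j=\exp(n\bar\sigma^2/\rho^{2j})$ for $j\ge1$.

For $S\subset\mathbb W$, let $\omega_S(f)=\sup_{w,w'\in S}(m_w-m_{w'})(f)$. Call a nonempty compact set $S$ *thin at time $t$* if, for each $0\le j\le k$, the class $\Gamma_t$ splits into at most $N_j^{t+1}$ cells within which $\omega_S(f-f')\le D_{t,j}$.

Start from $S_0=\{w\in\mathbb W:\|m_w-p_{-1}\|_{\Gamma_0}\le\varepsilon\}$. Given a thin $S_t$, pick one $g$ in each cell of level $j$, together with a weight attaining $\max_{S_t}m_w(g)$. These weights form a set $\mathcal W_j\subset S_t$ satisfying
$$\max_{S_t}m_w(f)\le\max_{\mathcal W_j}m_w(f)+D_{t,j},\qquad f\in\Gamma_t.\tag{8}$$

We build one successor set for each alternative. Let $S'$ consist of the $v\in\mathbb W$ such that, for all $f\in\Gamma_{t+1}$ and $0\le j<k$,
$$\begin{aligned}m_v(f)&\le\max_{w\in\mathcal W_{j+1}}\langle w,f(Y)\rangle+D_{t,j+1}+\varepsilon&&\text{if }\|f\|_Y\le\rho^j,\\m_v(f)&\le\varepsilon&&\text{if }\|f\|_Y\le\rho^k.\end{aligned}$$
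Let $S''$ be the closure of the set of $v\in\mathbb W$ for which some $h\in H_t\cap S_t$ satisfies $\sup_{f\in\Gamma_{t+1}}|m_v(f)-\langle h,f(Y)\rangle|\le\varepsilon$. Here $m_v$ is taken at stage $t+1$.

Set $S_{t+1}=S'\cup S''$ if this union is thin, and $S_{t+1}=S''$ otherwise. Choose $\hat w_t\in H_t\cap S_t$ if possible, and any $\hat w_t\in S_t$ otherwise. If some $S_t$ fails to be thin, use zero weights from then on.

**A good event.** Put $w_t^*=\eta_t$ if $\eta_t\in H_t$. Otherwise put $w_t^*=\min(\eta_t,U)$, with $U=B\sqrt{n/L}$. With probability at least $1-C/n$, the following hold at all relevant stages.

1. We have $w_t^*\in\mathbb W$, $\|m_{w_t^*}-\nu_t\|_{\Gamma_t}\le\varepsilon/4$ and $\|p_{-1}-\nu_0\|_{\Gamma_0}\le\varepsilon/4$.
2. For $f\in\Gamma_{t+1}$, the bound $|\langle w,f(Y)-P_tf\rangle|\le\varepsilon/4$ holds for $w\in H_t\cup\{w_t^*\}$. It also holds for $w\in\mathcal W_{j+1}$ when $j<k$ and $\|f\|_Y\le\rho^j$.
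3. If $\eta_t\in H_t$, then $|\langle\eta_t,f(Y)\rangle-\nu_{t+1}(f)|\le\varepsilon/4$ on $\Gamma_{t+1}$.

For the truncated weights in item 1, the variables $(w_{t,i}^*/U)^2\in[0,1]$ have total mean at most $L$. Their sum exceeds $4L$ with probability at most $e^{-L}$. The truncation bias is at most $B^2/U$. Talagrand's inequality (Bousquet, 2002), with variance $B^2$ and envelope $U$, bounds the centred supremum by $C(B\sigma+B\sqrt{L/n}+UL/n)$ outside probability $e^{-L}$.

For $\mathcal W_{j+1}$ in item 2, use Lemma 3 with $s=\rho^j$ and $M=(T+1)\log N_{j+1}$. Then $s\sqrt{M/n}=C_1L\sqrt{T+1}\,\rho^k$. For $w_t^*$, use it with $s=1$ and $M=0$.

The remaining statements concern classes bounded by $B$. They follow from symmetrization and bounded differences, with products handled by contraction and the identity $4xy=(x+y)^2-(x-y)^2$. A union bound over $O((T+1)(k+1))$ events gives the stated probability. We also have $2B\rho^k\le\varepsilon/4$.

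**Induction.** On the good event, we show that $S_t$ is thin and contains $w_t^*$. This is clear for $t=0$. For the step, partition $\Gamma_{t+1}$ into at most $N_j$ cells of $\|\cdot\|_Y$-diameter at most $2\rho^j$. For $f,f'$ in one cell, $u=(f-f')/2$ belongs to $\Gamma_{t+1}$ and has $\|u\|_Y\le\rho^j$.

*Case $\eta_t\in H_t$.* Items 1 and 3 give $w_{t+1}^*\in S''$, so it suffices to show that $S''$ is thin. By (2) and thinness at level 0, all $h,h'\in H_t\cap S_t$ satisfy $\|h-h'\|_{1,n}\le D_{t,0}/2$. Hence
$$\omega_{S''}(f-f')\le\rho^jD_{t,0}+4\varepsilon\le D_{t+1,j}.$$
For $j=0$ the last step is immediate. For $j\ge1$ it uses $8(t+1)\rho\le1/2$ and $D_{t,j}\ge8\varepsilon$.

*Case $P_t\Gamma_{t+1}\subset\Gamma_t$.* Item 1 gives $m_{w_{t+1}^*}(f)\le m_{w_t^*}(P_tf)+\varepsilon/2$. Together with (8) and item 2, this gives the constraints of $S'$ for $j<k$. At level $k$, item 2 gives $m_{w_t^*}(P_tf)\le2B\rho^k+\varepsilon/4\le\varepsilon/2$. Thus $w_{t+1}^*\in S'$.

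It remains to show that $S'\cup S''$ is thin. For $j<k$, item 2 shows that every $v$ in this union satisfies
$$m_v(\pm u)\le\max_{S_t}m_w(\pm P_tu)+D_{t,j+1}+2\varepsilon.$$
Refine the partition according to the level-$j$ cell of $P_tf$ at time $t$. This gives at most $N_j^{t+2}$ cells, within which
$$\omega_{S'\cup S''}(f-f')\le D_{t,j}+4D_{t,j+1}+8\varepsilon\le D_{t+1,j}.$$
The last step holds because $D_{t+1,j}-D_{t,j}\ge8D_{t,j+1}$. For $j=k$, we have $m_v(\pm u)\le2\varepsilon$, which gives the bound $8\varepsilon=D_{t+1,k}$. This completes the induction.

**Conclusion.** The weights $\hat w_t$ depend only on the data through time $t$. Hence $\mathbb E|\langle\hat w_t,r_t(Y)-P_tr_t\rangle|\le2B/\sqrt n$. On the good event, consider $|m_{\hat w_t}(P_tr_t)-\nu_t(P_tr_t)|$.

- If $P_tr_t\in\Gamma_t$, it is at most $D_{t,0}/2+\varepsilon/4$.
- If $\eta_t\in H_t$, then $\hat w_t\in H_t\cap S_t$. By (2), the quantity is at most $D_{t,0}/2+|(m_{\eta_t}-\nu_t)(P_tr_t)|$, and the last term has mean at most $B/\sqrt n$.

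Off the good event, the total error is at most $3B(T+1)$. Summing over $t$ gives $\mathbb E|\hat V_{\rm DE}-V|\le C(T+1)D_{T,0}$, which proves the theorem. □

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334.

Chernozhukov, V., Newey, W., Singh, R., and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

Du, Q., Biau, G., Petit, F., and Porcher, R. State-action balancing in multi-stage causal inference. Manuscript.

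Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 119.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

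Luedtke, A. R., Sofrygin, O., van der Laan, M. J., and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *COLT*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Rotnitzky, A., Robins, J., and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. In *ICML*.

Uehara, M., Imaizumi, M., Jiang, N., Kallus, N., Sun, W., and Xie, T. (2021). Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981.

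van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. *International Journal of Biostatistics*, 2.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: Estimating treatment effects over time with potential local projections. arXiv:2103.01280.

Wang, J., Qi, Z., and Wong, R. K. W. (2024). A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. In *ICML*.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.
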